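\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ej}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bh}{\mathbf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{frontmatter}
\title{Active information and prevalence estimation with many symptom classes: a necessary and sufficient condition for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prevalence and active information are estimated in a population of $N$ individuals, divided into symptom classes with unknown testing probabilities. H\"ossjer, D\'{\i}az-Pach\'on, Zhao and Rao proved asymptotic normality of the estimates for a fixed number of classes. Here the number of classes and their sizes $N_s$ are arbitrary, so that many classes may have no tested member. A condition on the sizes is shown to be necessary and sufficient for some prevalence estimator to retain the same normal limit, uniformly over testing probabilities in $[\eps,1]$. For $\eps\ge1/4$ the condition is $\sum_s N_s\{(1-\sqrt\eps)/(1+\sqrt\eps)\}^{N_s}=o(\sqrt N)$. For every $\eps$, the largest admissible number of classes is $(2\gamma(\eps)+o(1))N/\log N$, with $\gamma(\eps)=\log\{(1+\sqrt\eps)/(1-\sqrt\eps)\}$ when $\eps\ge1/4$. Beyond this number no estimator of prevalence or active information is $\sqrt N$-consistent. The threshold is reached by a signed correction of the classical estimator, and it is not reached without one.
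\end{abstract}
\end{frontmatter}

\section{Introduction}

Active information compares the probability $p$ with which a search finds a target to the probability $p_0$ with which a blind search finds it, through the quantity $\log(p/p_0)$ \citep{DM09}. \citet{HDZR22} applied this notion to voluntary testing for a disease. The target is then the set of infected individuals, $p_0$ is the prevalence in the population, and $p$ is the prevalence among those who get tested. Under the assumption that the probability of being tested depends only on the symptom class, their Theorem 1 gives normal limits for estimates of $p$, $p_0$ and $\log(p/p_0)$. The model was developed further by \citet{HDZR24}, and \citet{Zhou23} added testing errors.

In that theorem the number $S$ of classes is fixed. However, the assumption of data missing at random \citep{LR02} becomes more credible as symptoms are crossed with age, residence or laboratory, and then $S$ is large. Normal approximations with many strata have been obtained by \citet{Tuv24} and \citet{TYD25}. The latter authors also treat the classical post-stratified estimator, which is defined only if every class is sampled. \citet{GR19} handle unsampled strata by nonparametric maximum likelihood, and observe that the target is not identified when the binomial stratum sizes are bounded. For independent observations of a discrete covariate, \citet{ZBHK24} give a minimax lower bound in the worst case over the class proportions, and \citet{TS26} report an upper bound of the same order. These results do not decide, for given class sizes, whether an estimator with the classical normal limit exists.

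This question is answered in the present paper. An index $R_N$ of the class sizes is introduced, and the limit theorem of \citet{HDZR22} is extended to all sizes with $R_N\to0$. When $R_N\not\to0$ and the sizes are known, no estimator of $p_0$ has that limit uniformly. The index is evaluated asymptotically when all testing probabilities are at least $1/4$, and it yields a sharp threshold for $S$ whatever their positive lower bound is.

Several ingredients come from earlier work. Weights whose expectation is a polynomial in an unknown propensity are used by \citet{LW21} to bound treatment effects from small cells, and the estimator below has the same form. Chebyshev polynomials are used for bias reduction by \citet{WY19} in support size estimation, and by \citet{DDL21} and \citet{BDPW26} in panel models. The passage from a bias--variance program to a pair of least favourable priors by a minimax theorem follows \citet{PW19}. Their method has to be refined here, because the target fluctuates by about $S^{-1/2}$ under such priors when the classes are of equal size, while errors of the smaller order $N^{-1/2}$ must be resolved.

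\section{Active information due to testing bias with many classes}

Let a population $\mathcal X$ of size $N$ be divided into classes $\mathcal X_0,\ldots,\mathcal X_{S-1}$ of sizes $N_s=N\rho_s\ge1$. Individual $x$ has a nonrandom infection status $y_x\in\{0,1\}$. The prevalence in class $s$ is denoted by $p_{0s}$, and $p_0=\sum_s\rho_sp_{0s}$. The testing indicators $T_x$ are independent, with
\[
P(T_x=1)=\pi_s\in[\eps,1],\qquad x\in\mathcal X_s,
\]
for some $\eps\in(0,1)$. The unknown parameter is $\theta=(p_{0s},\pi_s)_{s=0}^{S-1}$. For given class sizes it ranges over the set $\Theta_N$ defined by $N_sp_{0s}\in\{0,\ldots,N_s\}$ and $\pi_s\in[\eps,1]$.

The data are the numbers $K_s$ of tested individuals and $X_s$ of positive tests in each class. With $\pi=\sum_s\rho_s\pi_s$, the testing prevalence, its estimate and the active information due to testing bias are
\[
p=\frac1\pi\sum_s\rho_s\pi_sp_{0s},\qquad
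\hat p=\frac{\sum_sX_s}{\sum_sK_s},\qquad
I_T^+=\log\frac p{p_0}.
\]
An estimate is set to zero whenever its formula is undefined, except that
\[
\hat p_{0s}=X_s/K_s\ \text{ if }K_s\ge1,\qquad \hat p_{0s}=1/2\ \text{ if }K_s=0.
\]

As in \citet{HDZR22}, the classes may be combined with estimated weights $\hat\rho_s$ that approximate nonrandom weights $\bar\rho_s$. Put $\bar p_{0N}=\sum_s\hat\rho_sp_{0s}$ and $\bar p_0=\sum_s\bar\rho_sp_{0s}$. The phrase \emph{known sizes} refers to the case $\hat\rho_s=\bar\rho_s=\rho_s$, in which $\bar p_{0N}=\bar p_0=p_0$. With $\sigma_s^2=p_{0s}(1-p_{0s})$, the variance terms of their theorem are
\begin{align*}
V_1&=\frac1{\pi^2}\sum_s\rho_s\pi_s(1-\pi_s)\sigma_s^2,&
V_2&=\frac1{\pi^2}\sum_s\rho_s\pi_s(1-\pi_s)(p_{0s}-p)^2,\\
V_3&=\sum_s\frac{\bar\rho_s^2}{\rho_s}\frac{1-\pi_s}{\pi_s}\sigma_s^2,&
V_4&=\frac1\pi\sum_s\bar\rho_s(1-\pi_s)\sigma_s^2 .
\end{align*}

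\section{Active information after correction for untested classes}

A class with $K_s=0$ reveals nothing about its own prevalence. The resulting bias can nevertheless be offset, on average, by reweighting the classes with $K_s\ge1$. A \emph{correction of size $n$} is a function $h:\{0,\ldots,n\}\to\mathbb R$ with $h(0)=1$. Given $\bh=(h_s)$, with $h_s$ of size $N_s$, define
\begin{equation}\label{est}
\hat p_{0s}^{\bh}=\tfrac12+\{1-h_s(K_s)\}(\hat p_{0s}-\tfrac12),\qquad
\hat p_0^{\bh}=\sum_s\hat\rho_s\hat p_{0s}^{\bh},\qquad
\hat I_T^+=\log\frac{\hat p}{\hat p_0^{\bh}}.
\end{equation}

Write $P_{n,u}(k)=\binom nku^k(1-u)^{n-k}$, and let
\[
b_h(u)=\sum_{k=0}^nh(k)P_{n,u}(k),\qquad
\beta(h)=\max_{\eps\le u\le1}|b_h(u)|,\qquad
v(h)=\max_{\eps\le u\le1}\sum_{k=0}^nh(k)^2P_{n,u}(k).
\]
The map $h\mapsto b_h$ is a bijection onto the polynomials of degree at most $n$ that equal $1$ at $0$. The bias of $\hat p_{0s}^{\bh}$ is $(\frac12-p_{0s})b_{h_s}(\pi_s)$, while $v(h_s)$ controls the variance that the correction adds. With $t_s=N_s/\sqrt N$, the two costs are combined into
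\begin{equation}\label{RN}
R(\bh)=\sum_st_s\beta(h_s)+\Big(\sum_st_s^2v(h_s)\Big)^{1/2},\qquad R_N=\min_{\bh}R(\bh).
\end{equation}
The minimum is attained, since $R$ is a coercive convex function of finitely many variables. It depends only on $\eps$ and the class sizes. Two constants will be needed:
\[
\gamma_0=\log\frac1{1-\eps},\qquad \tau=\log\frac{1+\sqrt\eps}{1-\sqrt\eps}.
\]
They satisfy $\tau>\gamma_0$, $\cosh\tau=(1+\eps)/(1-\eps)$ and $\sinh\tau=2\sqrt\eps/(1-\eps)$.

\begin{ej}[No correction]
The choice $h^0(k)=\one\{k=0\}$ gives the estimator of \citet{HDZR22}, completed by the value $1/2$ in untested classes. Here $\beta(h^0)=v(h^0)=(1-\eps)^n$, so the first term of \eqref{RN} is
\[
B_N^0=\sum_st_s(1-\eps)^{N_s}.
\]
\end{ej}

\begin{ej}[Chebyshev correction]
Let $\mathcal C_n$ be the Chebyshev polynomial of the first kind of degree $n$, and define $h^C$ by
\begin{equation}\label{cheb}
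b_{h^C}(u)=\frac1{\cosh(n\tau)}\,\mathcal C_n\Big(\frac{1+\eps-2u}{1-\eps}\Big).
\end{equation}
Then $\beta(h^C)=1/\cosh(n\tau)$, and the first term of \eqref{RN} is
\[
B_N=\sum_s\frac{t_s}{\cosh(N_s\tau)}.
\]
For instance, $n=2$ and $\eps=1/4$ give $h^C=(1,-39/41,9/41)$. Lemma \ref{Lcheb} shows that no correction has a smaller $\beta$, so that $B_N\le R_N$ and $B_N\le B_N^0$.
\end{ej}

\section{Asymptotics}

In this section $S$, the sizes $N_s$, the parameter $\theta$ and the corrections may all vary with $N$. An \emph{estimator} $\check p_0$ is any function of the data, the class sizes and $\eps$. It is \emph{$\sqrt N$-consistent} if $\sqrt N(\check p_0-p_0)$ is bounded in probability uniformly over the parameter set. The law $N(0,0)$ is the point mass at zero.

\begin{teo}\label{Tmain}
Fix $\eps\in(0,1)$ and let $N\to\infty$.

\textup{(a)} Suppose that $R(\bh)\to0$, that $0\le\bar\rho_s\le C\rho_s$ for a constant $C$, and that
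\begin{equation}\label{weights}
\sum_s(\hat\rho_s-\bar\rho_s)^2/\rho_s^2\longrightarrow_p0 .
\end{equation}
Along any sequence $\theta\in\Theta_N$ for which $V_1,\ldots,V_4$ converge, with limits denoted by the same symbols,
\begin{equation}\label{joint}
\sqrt N\begin{pmatrix}\hat p-p\\ \hat p_0^{\bh}-\bar p_{0N}\end{pmatrix}
\longrightarrow_{\mathcal L}
N\left(0,\begin{pmatrix}V_1+V_2&V_4\\V_4&V_3\end{pmatrix}\right).
\end{equation}
If also $p$ and $\bar p_0$ have positive limits, then
\begin{equation}\label{Ilim}
\sqrt N\Big[\hat I_T^+-\Big(I_T^+-\log\frac{\bar p_{0N}}{p_0}\Big)\Big]
\longrightarrow_{\mathcal L}
N\Big(0,\frac{V_1+V_2}{p^2}+\frac{V_3}{\bar p_0^2}-\frac{2V_4}{p\bar p_0}\Big).
\end{equation}

\textup{(b)} Let the sizes be known. There is an estimator such that
\begin{equation}\label{unif}
\sqrt N(\check p_0-p_0)\longrightarrow_{\mathcal L}N(0,V)
\quad\text{along every sequence $\theta\in\Theta_N$ with $V_3\to V$}
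\end{equation}
if and only if $R_N\to0$. If all $N_s\ge2$, this remains true when \eqref{unif} is required only for $V>0$. The uncorrected estimator satisfies \eqref{unif} if and only if $B_N^0\to0$.

\textup{(c)} Let the sizes be known. A $\sqrt N$-consistent estimator of $p_0$ exists if and only if $R_N=O(1)$. The same holds for $I_T^+$ over $\{\theta\in\Theta_N:p_0\ge1/4\}$.
\end{teo}

\begin{remark}[A fixed number of classes]
Suppose that $S$, $\rho_s>0$, $\pi_s>0$ and $\bar\rho_s$ are fixed. Take $\eps\le\min_s\pi_s$ and $\bh=\bh^0$. Then $R(\bh^0)\to0$ exponentially fast, and \eqref{weights} says that $\hat\rho_s\to_p\bar\rho_s$. Thus part (a) contains Theorem 1 of \citet{HDZR22}.
\end{remark}

Parts (b) and (c) rest on bounds for finite populations. Let $d_W$ be the Wasserstein distance of order one. For known sizes, put
\[
D(\check p_0)=\sup_{\theta\in\Theta_N}d_W\big(\sqrt N(\check p_0-p_0),N(0,V_3)\big),\qquad
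D_N=\inf_{\check p_0}D(\check p_0),\qquad
\eta_N=\frac1\eps\sqrt{\frac SN}.
\]
For fixed $\eps$, Lemma \ref{Lsmall} gives $\eta_N=o(1+R_N)$.

\begin{teo}\label{Tfinite}
The following statements hold for all $N$, all $\eps\in(0,1)$ and all known sizes.

\textup{(a)} $D(\hat p_0^{\bh})\le R(\bh)/2+2\eta_N$ for every $\bh$.

\textup{(b)} If $R_N\ge200\eta_N$, then for every estimator there is a $\theta\in\Theta_N$, with $p_0\ge1/4$ and $V_3=0$, such that
\[
P_\theta\big(\sqrt N|\check p_0-p_0|\ge R_N/10\big)\ge1/20 .
\]
If all $N_s\ge2$, then $V_3$ may instead be given any prescribed value in $[0,(1-\eps)/(9\eps)]$.

\textup{(c)} $\inf_{\check p_0}\sup_\theta|E_\theta\check p_0-p_0|=B_N/(2\sqrt N)$, and the Chebyshev correction attains the infimum.

Consequently,
\begin{equation}\label{sandwich}
\max\{B_N/2,\ R_N/200-\eta_N\}\le D_N\le R_N/2+2\eta_N .
\end{equation}
\end{teo}

In particular, if $\eps$ is fixed and $R_N\to\infty$, the minimax rate for estimating $p_0$ is $R_N/\sqrt N$. The next result evaluates the index, together with the exact constant in \eqref{sandwich}.

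\begin{teo}\label{Texplicit}
Fix $\eps\in[1/4,1)$. For arbitrary class sizes, both $R_N$ and $R(\bh^C)$ equal $B_N+o(1+B_N)$, and both $D_N$ and $D(\hat p_0^{\bh^C})$ equal $B_N/2+o(1+B_N)$. Hence \eqref{unif} is attainable if and only if
\[
\sum_sN_s\Big(\frac{1-\sqrt\eps}{1+\sqrt\eps}\Big)^{N_s}=o(\sqrt N),
\]
and it is then attained by the Chebyshev correction. For classes of a common size $n$, the condition is $n-(\log N)/(2\tau)\to\infty$.
\end{teo}

For general $\eps$ the variance of the correction cannot be ignored. Let
\[
\Delta_n=\Delta_n(\eps)=\min\{\beta(h):h\text{ is a correction of size }n,\ v(h)\le1\}.
\]

\begin{teo}\label{Tthreshold}
Fix $\eps\in(0,1)$ and $\delta>0$. The limit $\gamma=\gamma(\eps)=\lim_n n^{-1}\log(1/\Delta_n)$ exists and has the following properties.

\textup{(a)} If $\min_sN_s\ge(1+\delta)(\log N)/(2\gamma)$, then $R_N\to0$.

\textup{(b)} If $S\ge(1+\delta)\,2\gamma N/\log N$, then, whatever the class sizes, $R_N\ge N^c$ for some $c>0$ and all large $N$.

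\textup{(c)} If $\eps\ge1/4$, then $\gamma=\tau$. If $\eps<1/4$, then
\[
2.76\,\gamma_0\le\gamma\le\log\frac{1+7\eps}{1-\eps}\le8\gamma_0 .
\]
Moreover, $\liminf_{\eps\to0}\gamma/\gamma_0\ge\log3/\log(4/3)>3.81$.
\end{teo}

The largest number of classes compatible with \eqref{unif}, or with $\sqrt N$-consistency, is therefore $(2\gamma+o(1))N/\log N$. It is reached by classes of nearly equal size. With equal sizes the uncorrected estimator satisfies \eqref{unif} only up to $(2\gamma_0+o(1))N/\log N$ classes, and $\gamma_0<\gamma$ for every $\eps$.

\begin{remark}[Confidence intervals]\label{RemCI}
Let $\eps$ be fixed, let the sizes be known, and suppose that $R(\bh)\to0$. Replacing $(p_{0s},\pi_s)$ by $(\hat p_{0s},\max\{K_s/N_s,\eps\})$ gives consistent estimates of $V_1,\ldots,V_4$, as shown in the Appendix. The Wald intervals for $p$, $p_0$ and $I_T^+$ based on \eqref{joint}--\eqref{Ilim} then have asymptotically correct coverage whenever the corresponding limiting variance is positive.
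\end{remark}

\begin{remark}[Vanishing testing probabilities]
If $\eps\to0$, the natural normalization of the error is $\sqrt{N\eps}$. Provided that $S=o(N\eps)$, it follows from \eqref{sandwich} that $\sqrt\eps\,D_N\to0$ if and only if $\sqrt\eps\,R_N\to0$.
\end{remark}

\section{Numerical Illustrations}

Table \ref{tab} is computed from the formulas above, for classes of equal size. It gives the critical class size as a multiple of $\log N$. It also gives the largest bias over $\Theta_N$ for classes of ten individuals, which is $(1-\eps)^{10}/2$ without correction and $1/\{2\cosh(10\tau)\}$ with the Chebyshev correction.

\begin{table}[h]
\centering
\caption{Critical class size and largest bias}\label{tab}
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{Critical size$/\log N$}&\multicolumn{2}{c}{Largest bias for $N_s=10$}\\
$\eps$&Uncorrected&Chebyshev&Uncorrected&Chebyshev\\
\hline
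0.25&1.738&0.455&$2.8\times10^{-2}$&$1.7\times10^{-5}$\\
0.36&1.120&0.361&$5.8\times10^{-3}$&$9.5\times10^{-7}$\\
0.64&0.489&0.228&$1.8\times10^{-5}$&$2.9\times10^{-10}$\\
\hline
\end{tabular}
\end{table}

The added variance is asymptotically negligible in the range of Theorem \ref{Texplicit}, but it need not be small for classes of ten. For a given population, a minimizer of \eqref{RN} accounts for both costs.

\section{Discussion}

Three questions remain. First, for $\eps<1/4$ the constant $\gamma$ is identified as a limit and bounded within a factor of three, but no closed form has been found. The formula $\gamma=\tau$ cannot hold throughout, since the upper bound of Theorem \ref{Tthreshold}(c) is smaller than $\tau$ when $\eps<1/9$.

Second, the necessity statements concern uniform behaviour over $\Theta_N$. Relations between the classes, such as a regression model for $\pi_s$, could permit more of them.

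Third, the optimal corrections use the class sizes. Theorem \ref{Tmain}(a) allows estimated weights, but the sharp condition for unknown sizes, or for testing that depends on infection status within a class, is not determined here.

\section*{Appendix: Proofs}

Since $z^2e^{-z}\le1$ for $z\ge0$, one has $N_s(1-\eps)^{N_s}\le1/\eps$ and $N_s^2(1-\eps)^{N_s}\le1/\eps^2$. Hence
\begin{equation}\label{empty}
\sum_st_s^2(1-\eps)^{N_s}\le\eta_N^2,\qquad \max_st_s(1-\eps)^{N_s}\le\eta_N .
\end{equation}

\begin{lem}\label{Lcheb}
\textup{(i)} There is a signed measure $\nu^{(n)}$ on $[\eps,1]$, of total variation one, such that
\[
\int P_{n,u}(k)\,\nu^{(n)}(du)=\frac{\one\{k=0\}}{\cosh(n\tau)},\qquad 0\le k\le n.
\]
In particular, $\beta(h)\ge1/\cosh(n\tau)$ for every correction of size $n$.

\textup{(ii)} If $\eps\ge1/4$, then $v(h^C)\le e^{-n/400}$.
\end{lem}

\begin{proof}
(i) The polynomial $c(u)=\mathcal C_n((1+\eps-2u)/(1-\eps))$ has $c(0)=\cosh(n\tau)$. It takes the values $(-1)^j$ at points $\eps=u_0<\cdots<u_n=1$. By Lagrange interpolation, every polynomial $q$ of degree at most $n$ satisfies
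\[
q(0)=\sum_j\ell_jq(u_j),\qquad \ell_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j}.
\]
The sign of $\ell_j$ is $(-1)^j$, so the choice $q=c$ gives $\sum_j|\ell_j|=\cosh(n\tau)$. Let $\nu^{(n)}$ put mass $\ell_j/\cosh(n\tau)$ at $u_j$, and take $q(u)=P_{n,u}(k)$. The bound on $\beta(h)$ follows by integrating $b_h$.

(ii) Let $x_1,\ldots,x_n\in(\eps,1)$ be the zeros of $c$, and put $r_j=1/x_j-1>0$. Then $b_{h^C}(u)=\prod_j\{(1-u)-r_ju\}$. Therefore $(-1)^k\binom nkh^C(k)$ is the $k$th elementary symmetric function of the $r_j$. Since $\mathcal C_n'(\cosh\tau)=n\sinh(n\tau)/\sinh\tau$, the mean of the $r_j$ is
\[
\bar r=-\frac{b_{h^C}'(0)}n-1=\frac{\tanh(n\tau)}{\sqrt\eps}-1\le1 .
\]
Maclaurin's inequality gives $|h^C(k)|\le\bar r^{\,k}\le1$. Thus, for $u\in[\eps,1]$,
\[
\sum_kh^C(k)^2P_{n,u}(k)\le\sum_k|h^C(k)|P_{n,u}(k)=\prod_j(1+z_j),\qquad z_j=u(r_j-1).
\]
The zeros are symmetric about $(1+\eps)/2\ge5/8$. So at least $n/2$ of them have $r_j\le3/5$, and hence $-1<z_j\le-1/10$. For these, $1+z_j\le e^{z_j-z_j^2/2}\le e^{z_j-1/200}$. For the others, $1+z_j\le e^{z_j}$. As $\sum_jz_j\le0$, the product is at most $e^{-n/400}$.
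\end{proof}

\begin{lem}\label{Lsmall}
Fix $\eps$, and let $f(n)\ge0$ tend to zero as $n\to\infty$. Then
\[
\Big\{\sum_s\rho_sf(N_s)\Big\}^{1/2}=o(1+B_N).
\]
In particular, $\eta_N=o(1+B_N)$.
\end{lem}

\begin{proof}
For every $m$, the classes of size at most $m$ have total weight at most $\cosh(m\tau)B_N/\sqrt N$. Hence
\[
\sum_s\rho_sf(N_s)\le\sup_{n>m}f(n)+\big(\sup_nf(n)\big)\cosh(m\tau)\frac{B_N}{\sqrt N}.
\]
Divide by $(1+B_N)^2$, let $N\to\infty$, and then let $m\to\infty$. The last claim is the case $f(n)=1/n$.
\end{proof}

\begin{lem}\label{Llin}
Let $L_s=\sum_{x\in\mathcal X_s}(T_x-\pi_s)(y_x-p_{0s})$. Then
\begin{equation}\label{decomp}
t_s(\hat p_{0s}^{\bh}-p_{0s})=\frac{L_s}{\pi_s\sqrt N}+\frac{U_s}{\sqrt N}-t_sZ_s,
\end{equation}
where $U_s$ and $Z_s$ depend only on class $s$, and
\[
EU_s=0,\qquad EU_s^2\le\eps^{-2},\qquad EZ_s=(p_{0s}-\tfrac12)b_{h_s}(\pi_s),\qquad EZ_s^2\le v(h_s)/4 .
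\]
Consequently, for nonrandom $w_s\in[0,C]$,
\begin{equation}\label{rem}
E\Big|\sum_sw_s\Big(\frac{U_s}{\sqrt N}-t_sZ_s\Big)\Big|\le C\{\eta_N+R(\bh)/2\}.
\end{equation}
\end{lem}

\begin{proof}
Note that $L_s=X_s-K_sp_{0s}$. Let $p_s^*=\hat p_{0s}$ if $K_s\ge1$, and $p_s^*=p_{0s}$ otherwise. Define
\[
Z_s=h_s(K_s)(p_s^*-\tfrac12),\qquad U_s=\one\{K_s\ge1\}L_s\Big(\frac{N_s}{K_s}-\frac1{\pi_s}\Big).
\]
Then \eqref{decomp} holds both when $K_s\ge1$ and when $K_s=0$. Given $K_s$, the variable $X_s$ is hypergeometric. Hence $E(L_s|K_s)=0$, $E(L_s^2|K_s)\le K_s/4$ and $E(p_s^*|K_s)=p_{0s}$. This proves the claims about $Z_s$ and $EU_s$. With $\lambda=N_s\pi_s$, it also gives
\[
EU_s^2\le\frac1{4\pi_s^2}E\Big[\one\{K_s\ge1\}\frac{(K_s-\lambda)^2}{K_s}\Big].
\]
If $\lambda<1$, the last expectation is at most $EK_s<1$. If $\lambda\ge1$, the binomial inequality $E(K_s+1)^{-1}\le1/\lambda$ bounds it by
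\[
2E\frac{(K_s-\lambda)^2}{K_s+1}
=2\Big\{(\lambda+1)^2E\frac1{K_s+1}-(\lambda+1)\Big\}\le\frac{2(\lambda+1)}\lambda\le4 .
\]
Finally, \eqref{rem} follows from independence of the classes, on bounding the first absolute moment of each sum by its absolute mean plus its standard deviation.
\end{proof}

\subsection*{Proof of Theorem \ref{Tfinite}}

\emph{Part} (a). The sum over $s$ of the first term in \eqref{decomp} is $\sum_x\zeta_x$, where
\[
\zeta_x=\frac{(T_x-\pi_s)(y_x-p_{0s})}{\pi_s\sqrt N},\qquad x\in\mathcal X_s .
\]
These variables are independent and centered, their total variance is $V_3$, and $|\zeta_x|\le1/(\eps\sqrt N)\le\eta_N$. By Theorem 1.1 of \citet{Gol10}, independent centered variables with total variance $V>0$ satisfy
\[
d_W\Big(\sum_x\zeta_x,N(0,V)\Big)\le V^{-1}\sum_xE|\zeta_x|^3 .
\]
The distance is therefore at most $\eta_N$, and it is zero if $V_3=0$. Adding \eqref{rem} with $w_s=1$ proves (a).

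\emph{Part} (b), \emph{Step 1: duality.} For probability measures $\mu_s$ and signed measures $\nu_s$ of total variation at most one on $[\eps,1]$, put
\[
m_s(k)=\int P_{N_s,u}(k)\,\mu_s(du),\qquad a_s(k)=\int P_{N_s,u}(k)\,\nu_s(du).
\]
The arrays $(m,a)$ so obtained form a compact convex subset $\mathcal M$ of a Euclidean space. The function
\[
\Phi(\bh;m,a)=\sum_st_s\sum_{k\ge0}h_s(k)a_s(k)+\Big(\sum_st_s^2\sum_{k\ge1}h_s(k)^2m_s(k)\Big)^{1/2}
\]
is continuous, convex in $\bh$ and concave in $(m,a)$. Choose $\nu_s$ and $\mu_s$ as point masses at the maximizers in $\beta(h_s)$ and $v(h_s)$, the first with the appropriate sign. By \eqref{empty}, the omitted terms with $k=0$ cost at most $\eta_N$. So $\max_{\mathcal M}\Phi\ge R(\bh)-\eta_N$.

For a continuous convex--concave function on a product of convex sets, one of which is compact, the infimum and the maximum may be interchanged \citep{Sion58}. Hence there is one pair $(m,a)\in\mathcal M$ with $\Phi(\bh;m,a)\ge R_N-\eta_N$ for all $\bh$. Taking $\bh=\bh^0$ gives
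\begin{equation}\label{signal}
\sum_st_sa_s(0)\ge R_N-\eta_N .
\end{equation}
If $k\ge1$ and $m_s(k)=0$, then $a_s(k)=0$, because otherwise $\Phi$ would be unbounded below in $h_s(k)$. Use the convention $0/0=0$, and take $h_s(k)=-\lambda a_s(k)/\{t_sm_s(k)\}$ for $k\ge1$. Then $\Phi=\sum_st_sa_s(0)-\lambda\chi+\lambda\sqrt\chi$, with $\chi$ as below. Letting $\lambda\to\infty$ yields
\begin{equation}\label{chi}
\chi:=\sum_s\sum_{k\ge1}\frac{a_s(k)^2}{m_s(k)}\le1 .
\end{equation}

\emph{Step 2: two priors.} Each term of the sum in \eqref{signal} has modulus at most $\eta_N$, by \eqref{empty}. Cut the list of classes where the partial sums first reach half of the total. Both blocks then carry at least half of the total minus $\eta_N$. Let $G$ be a block that contains at least half of the population. Then
\begin{equation}\label{half}
\sum_{s\notin G}t_sa_s(0)\ge(R_N-3\eta_N)/2 .
\end{equation}

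For $s\in G$, fix $p_{0s}=\lceil N_s/2\rceil/N_s$ and $\pi_s=\pi^*\in[\eps,1]$. For $s\notin G$, put $p_{0s}=(1+\xi_s)/2$, where the pairs $(\xi_s,\pi_s)\in\{-1,1\}\times[\eps,1]$ are independent with law
\[
P_\pm(\xi_s=\xi,\ \pi_s\in du)=\tfrac12\big(\mu_s'\pm\tfrac12\xi\nu_s\big)(du),\qquad
\mu_s'=\tfrac12|\nu_s|+\big(1-\tfrac12\|\nu_s\|\big)\mu_s .
\]
Here $\|\nu_s\|$ is the total variation. These are probability laws, and $\mu_s'\ge\mu_s/2$. The symbols $P_\pm$ will also denote the joint laws of parameters and data.

Every parameter so generated has $p_0\ge1/4$ and
\[
V_3=\frac{1-\pi^*}{\pi^*}\sum_{s\in G}\rho_s\sigma_s^2 .
\]
The choice $\pi^*=1$ gives $V_3=0$. If all $N_s\ge2$, then $\sigma_s^2\ge2/9$ on $G$. The sum is then at least $1/9$, and $\pi^*$ can be chosen to give any value stated in the theorem.

Let $m_s'$ be defined from $\mu_s'$ as $m_s$ is from $\mu_s$. For $s\notin G$, the data show either that $K_s=0$, which has probability $m_s'(0)$ under both laws, or a pair $(\xi_s,K_s)=(\xi,k)$ with $k\ge1$, which has probability $\frac12\{m_s'(k)\pm\frac12\xi a_s(k)\}$. Since $(\sqrt y-\sqrt z)^2\le(y-z)^2/(y+z)$, the squared Hellinger distance between the two laws of these data satisfies
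\[
H_s^2\le\sum_{k\ge1}\frac{a_s(k)^2}{2m_s'(k)}\le\sum_{k\ge1}\frac{a_s(k)^2}{m_s(k)} .
\]
By \eqref{chi}, the Hellinger affinity of the full data is $\prod_{s\notin G}(1-H_s^2/2)\ge1/2$. Le Cam's inequality states that the sum of the two error probabilities of a test is at least half the squared affinity \citep[Lemma 2.3]{Tsy09}. Thus every event $F$ determined by the data satisfies
\begin{equation}\label{test}
P_+(F)+P_-(F^c)\ge1/8 .
\end{equation}

\emph{Step 3: removing the observed part of the target.} A class $s\notin G$ has $\hat p_{0s}=p_{0s}$ unless it is untested. Therefore $\sqrt Np_0=Y+Z$, where
\begin{equation}\label{YZ}
Y=\sum_{s\in G}t_sp_{0s}+\sum_{s\notin G}t_s\hat p_{0s},\qquad
Z=\frac12\sum_{s\notin G}t_s\xi_s\one\{K_s=0\}.
\end{equation}
The variable $Y$ is a function of the data. By \eqref{empty}, $Z$ has variance at most $\eta_N^2/4$ under both laws. By \eqref{half} and $R_N\ge200\eta_N$,
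\[
E_+Z=-E_-Z=\frac14\sum_{s\notin G}t_sa_s(0)\ge\frac{R_N-3\eta_N}8\ge\frac{R_N}{10}+4.6\,\eta_N .
\]
Chebyshev's inequality bounds both $P_+(Z<R_N/10)$ and $P_-(Z>-R_N/10)$ by $1/80$.

Let $\check Z=\sqrt N\check p_0-Y$, so that $\check Z-Z=\sqrt N(\check p_0-p_0)$. Applying \eqref{test} to $F=\{\check Z\le0\}$ gives
\[
P_+\big(|\check Z-Z|\ge R_N/10\big)+P_-\big(|\check Z-Z|\ge R_N/10\big)\ge\frac18-\frac2{80}=\frac1{10}.
\]
One of these probabilities is at least $1/20$. It is an average over parameters of the required kind, and this proves (b).

\emph{Part} (c). Lemma \ref{Llin} shows that the bias of $\hat p_0^{\bh^C}$ is at most $B_N/(2\sqrt N)$ in modulus. For the converse, take $G$ empty, and let $(\xi_s,\pi_s)$ have the laws $\frac12(|\nu^{(N_s)}|\pm\xi\nu^{(N_s)})$, with $\nu^{(n)}$ from Lemma \ref{Lcheb}. The data then have the same distribution under both priors, whereas $E_\pm Z=\pm B_N/2$ in \eqref{YZ}. The two average biases of $\sqrt N\check p_0$ thus differ by $B_N$, and one of them has modulus at least $B_N/2$.

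Finally, $d_W$ dominates the difference of means, and the distance to $N(0,0)$ is the first absolute moment. So \eqref{sandwich} follows from (a)--(c). \qed

\subsection*{Proof of Theorem \ref{Tmain}}

\emph{Part} (a). Since $B_N\le R(\bh)\to0$, Lemma \ref{Lsmall} gives $\eta_N\to0$. By Lemma \ref{Llin} and $EL_s^2=N_s\pi_s(1-\pi_s)\sigma_s^2$,
\[
E\sum_st_s^2(\hat p_{0s}^{\bh}-p_{0s})^2\le3\Big\{\frac1{4\eps}+\eta_N^2+\frac{R(\bh)^2}4\Big\}=O(1).
\]
The Cauchy--Schwarz inequality and \eqref{weights} then show that
\[
\sqrt N\sum_s(\hat\rho_s-\bar\rho_s)(\hat p_{0s}^{\bh}-p_{0s})\longrightarrow_p0 .
\]
Apply \eqref{rem} with $w_s=\bar\rho_s/\rho_s$. With $\zeta_x$ as above, this gives
\[
\sqrt N(\hat p_0^{\bh}-\bar p_{0N})=\sum_s\sum_{x\in\mathcal X_s}w_s\zeta_x+o_p(1).
\]

Next, $\sum_s\sum_{x\in\mathcal X_s}\pi_s(y_x-p)=0$ by the definition of $p$. Hence, whenever somebody is tested,
\begin{equation}\label{phat}
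\sqrt N(\hat p-p)=\frac{N\pi}{\sum_sK_s}\sum_s\sum_{x\in\mathcal X_s}\zeta_x',\qquad
\zeta_x'=\frac{(T_x-\pi_s)(y_x-p)}{\pi\sqrt N}.
\end{equation}
The prefactor tends to one in probability, because $\pi\ge\eps$. The vectors $(\zeta_x',w_s\zeta_x)$ are independent, centered and uniformly $O(N^{-1/2})$. The identities
\[
\sum_{x\in\mathcal X_s}(y_x-p)^2=N_s\{\sigma_s^2+(p_{0s}-p)^2\},\qquad
\sum_{x\in\mathcal X_s}(y_x-p)(y_x-p_{0s})=N_s\sigma_s^2
\]
show that their sum has the covariance matrix in \eqref{joint}. The Lindeberg--Feller theorem proves \eqref{joint}.

Condition \eqref{weights} also implies $\bar p_{0N}-\bar p_0\to_p0$. With probability tending to one, the bracket in \eqref{Ilim} equals $\log(\hat p/p)-\log(\hat p_0^{\bh}/\bar p_{0N})$. So \eqref{Ilim} follows by the delta method.

\emph{Part} (b). If $R_N\to0$, then $\eta_N\to0$, and Theorem \ref{Tfinite}(a) applied to a minimizer of \eqref{RN} gives \eqref{unif}.

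Otherwise $R_N\ge r>0$ along a subsequence, on which $\eta_N=o(R_N)$ by Lemma \ref{Lsmall}. For any estimator, Theorem \ref{Tfinite}(b) supplies parameters with $V_3=0$ for which $\sqrt N|\check p_0-p_0|\ge r/10$ with probability at least $1/20$. This contradicts \eqref{unif}. If all $N_s\ge2$, prescribe instead $V_3=V>0$, with $V$ so small that $P(|N(0,V)|\ge r/10)<1/20$.

For the uncorrected estimator, \eqref{empty} gives $R(\bh^0)\le B_N^0+\eta_N$, and Lemma \ref{Lsmall} gives $\eta_N=o(1+B_N^0)$. So $B_N^0\to0$ is sufficient. Conversely, take all $p_{0s}=1$ and all $\pi_s=\eps$. Then $V_3=0$, and the normalized error is $-\frac12\sum_st_s\one\{K_s=0\}$. Its mean is $-B_N^0/2$ and its standard deviation is at most $\eta_N/2$. It cannot tend to zero in probability unless $B_N^0\to0$.

\emph{Part} (c). One always has $\eta_N\le1/\eps$ and $V_3\le1/(4\eps)$. If $R_N$ is bounded, Theorem \ref{Tfinite}(a) therefore bounds $\sqrt NE|\hat p_0^{\bh}-p_0|$ uniformly, for a minimizer $\bh$. If $R_N$ is unbounded, Theorem \ref{Tfinite}(b) excludes $\sqrt N$-consistency, even over $\{p_0\ge1/4\}$.

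On that set $p\ge\eps/4$, and $\hat p$ is $\sqrt N$-consistent by \eqref{phat}. The transformations $\check I=\log(\hat p/\check p_0)$ and $\check p_0=\hat pe^{-\check I}$ thus carry $\sqrt N$-consistency from $p_0$ to $I_T^+$ and back. \qed

\begin{proof}[Proof of Remark \ref{RemCI}]
Lemma \ref{Llin} with $\bh=\bh^0$ gives $E|\hat p_{0s}-p_{0s}|\le C_\eps N_s^{-1/2}$. The estimate of $\pi_s$ obeys the same bound, by the binomial variance. Also $\sum_s\rho_sN_s^{-1/2}\le(S/N)^{1/2}\to0$. It follows that every average $\sum_s\rho_sf(p_{0s},\pi_s)$, with $f$ Lipschitz on $[0,1]\times[\eps,1]$, is estimated consistently. Each $V_j$ is a rational function of finitely many such averages, with a power of $\pi\ge\eps$ as denominator.
\end{proof}

\subsection*{Proof of Theorem \ref{Texplicit}}

By Lemma \ref{Lcheb},
\[
B_N\le R_N\le R(\bh^C)\le B_N+\Big(\sum_s\rho_sN_se^{-N_s/400}\Big)^{1/2}.
\]
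The last term and $\eta_N$ are $o(1+B_N)$ by Lemma \ref{Lsmall}. The claims about $D_N$ and $D(\hat p_0^{\bh^C})$ now follow from Theorem \ref{Tfinite}(a) and \eqref{sandwich}. The explicit conditions follow from Theorem \ref{Tmain}(b) and $e^{-n\tau}\le1/\cosh(n\tau)\le2e^{-n\tau}$. \qed

\subsection*{Proof of Theorem \ref{Tthreshold}}

Let $h$ and $g$ be corrections of sizes $n$ and $m$. Split $n+m$ individuals into groups of these sizes, with $K'$ and $K''$ tested members, and define
\[
(h*g)(k)=E\{h(K')g(K'')\mid K'+K''=k\}.
\]
The conditional law is hypergeometric and does not depend on the testing probability. So $h*g$ is a correction of size $n+m$. Independence and Jensen's inequality give
\begin{equation}\label{product}
\beta(h*g)\le\beta(h)\beta(g),\qquad v(h*g)\le v(h)v(g).
\end{equation}
Hence $\Delta_{n+m}\le\Delta_n\Delta_m$. Also $1/\cosh(n\tau)\le\Delta_n\le e^{-\gamma_0n}$. By Fekete's lemma the limit $\gamma$ exists, it lies in $[\gamma_0,\tau]$, and
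\begin{equation}\label{fekete}
\Delta_n\ge e^{-\gamma n}\quad\text{for all }n.
\end{equation}

\emph{Part} (a). Choose $\alpha\in(0,1)$ with $(1-\alpha)^2(1+\delta)>1$. For a class of size $n$, use $h=g*h^0$, where $g$ attains $\Delta_{\lceil(1-\alpha)n\rceil}$ and $h^0$ has size $\lfloor\alpha n\rfloor$. For all large $n$, \eqref{product} gives
\[
\beta(h)\le e^{-\gamma(1-\alpha)^2n},\qquad v(h)\le(1-\eps)^{\alpha n-1}.
\]
As $\sum_st_s=\sqrt N$, the first term of $R(\bh)$ is at most $N^{\{1-(1-\alpha)^2(1+\delta)\}/2}\to0$. The square of the second term is at most $\max_sN_s(1-\eps)^{\alpha N_s-1}\to0$.

\emph{Part} (b). Let $h$ be any correction of size $n$, and let $m=\lceil\gamma_0^{-1}\log\max\{1,v(h)\}\rceil$. The product of $h$ with $h^0$ of size $m$ has $v\le1$ and $\beta\le\beta(h)$. So \eqref{fekete} gives
\begin{equation}\label{trade}
\beta(h)\ge\Delta_{n+m}\ge e^{-\gamma(n+1)}\max\{1,v(h)\}^{-\gamma/\gamma_0}.
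\end{equation}

Let $J$ be the set of classes of size at most $n_0=(1+\delta/2)N/S$. Then $|J|\ge S\delta/(2+\delta)$. Hence $\omega=\sum_{s\in J}\rho_s\ge|J|/N\ge c_1/\log N$ for a constant $c_1>0$. A minimizer $\bh$ of \eqref{RN} satisfies
\[
\sum_s\rho_s\beta(h_s)\le R_N/\sqrt N,\qquad \sum_s\rho_sv(h_s)\le R_N^2 .
\]
By Markov's inequality, some $s\in J$ has both $\beta(h_s)\le3R_N/(\omega\sqrt N)$ and $v(h_s)\le3R_N^2/\omega$. Inserting these bounds in \eqref{trade} yields
\[
\frac{3R_N}\omega\max\Big\{1,\frac{3R_N^2}\omega\Big\}^{\gamma/\gamma_0}
\ge\sqrt Ne^{-\gamma(n_0+1)}\ge e^{-\gamma}N^{\delta/(4+4\delta)}.
\]
Since $1/\omega=O(\log N)$, this proves (b).

\emph{Part} (c). If $\eps\ge1/4$, Lemma \ref{Lcheb} gives $\Delta_n=1/\cosh(n\tau)$, so $\gamma=\tau$. From now on let $\eps<1/4$.

For the lower bound, let $m$ be the least integer with $\eps'=1-(1-\eps)^m\ge1/4$. Then $\eps'<7/16$. Divide $nm$ individuals into $n$ blocks of size $m$. Let $K$ be the number of tested individuals, and let $M$ be the number of blocks with a tested member. If the testing probability lies in $[\eps,1]$, then $M$ is binomial with $n$ trials and success probability in $[\eps',1]$.

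Let $g$ attain $\Delta_n(\eps')$, and put $h(k)=E\{g(M)\mid K=k\}$. As before, $h$ is a correction, and Jensen's inequality shows that $\Delta_{nm}(\eps)\le\Delta_n(\eps')$. Therefore $\gamma(\eps)\ge\tau(\eps')/m$. Since $\gamma_0(\eps')=m\gamma_0(\eps)$,
\[
\frac{\gamma(\eps)}{\gamma_0(\eps)}\ge\frac{\tau(\eps')}{\gamma_0(\eps')}.
\]
The right side decreases in $\eps'$, because $\gamma_0=2\log\cosh(\tau/2)$ is a convex function of $\tau$ that vanishes at zero. Its value at $7/16$ exceeds $2.76$. As $\eps\to0$, one has $\eps'\to1/4$, where its value is $\log3/\log(4/3)$.

For the upper bound, let $h$ have size $n$ and $v(h)\le1$. For complex $z$, put $u=|z|/(|z|+|1-z|)$. If $u\ge\eps$, then
\begin{equation}\label{growth}
|b_h(z)|\le(|z|+|1-z|)^n\sum_k|h(k)|P_{n,u}(k)\le(|z|+|1-z|)^n .
\end{equation}
The map
\[
z(w)=\frac{1+\eps}2-\frac{1-\eps}4\Big(w+\frac1w\Big)
\]
sends the unit circle onto $[\eps,1]$, and $z(e^\tau)=0$. On the circle $|w|=e^{2\tau}$,
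\[
|z-\eps|+|1-z|=(1-\eps)\cosh(2\tau),\qquad |z-\eps|\ge(1-\eps)\sinh^2\tau\ge4\eps .
\]
It follows that $|z|\ge3\eps$ there, so $u\ge3\eps/(1+6\eps)\ge\eps$. It also follows that
\[
|z|+|1-z|\le\eps+(1-\eps)\cosh(2\tau)=\frac{1+7\eps}{1-\eps}.
\]
Apply Hadamard's three circles theorem to $b_h(z(w))$, with radii $1$, $e^\tau$ and $e^{2\tau}$. By \eqref{growth},
\[
1=|b_h(0)|^2\le\beta(h)\Big(\frac{1+7\eps}{1-\eps}\Big)^n .
\]
Thus $\gamma\le\log\{(1+7\eps)/(1-\eps)\}\le7\eps+\gamma_0\le8\gamma_0$. \qed

\begin{thebibliography}{99}

\bibitem[Beyhum et~al.(2026)]{BDPW26}
J. Beyhum, G. Dhaene, C. Pakel and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

\bibitem[Davezies et~al.(2021)]{DDL21}
L. Davezies, X. D'Haultf{\oe}uille and L. Laage. Identification and estimation of average marginal effects in fixed effects logit models. Preprint, 2021.

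\bibitem[Dembski and Marks(2009)]{DM09}
W. A. Dembski and R. J. Marks II. Conservation of information in search: measuring the cost of success. \emph{IEEE Transactions on Systems, Man, and Cybernetics A}, 39:1051--1061, 2009.

\bibitem[Goldstein(2010)]{Gol10}
L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38:1672--1689, 2010.

\bibitem[Greenshtein and Ritov(2019)]{GR19}
E. Greenshtein and Y. Ritov. Generalized maximum likelihood estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336, 2019.

\bibitem[H\"ossjer et~al.(2022)]{HDZR22}
O. H\"ossjer, D. A. D\'{\i}az-Pach\'on, C. Zhao and J. S. Rao. Active information, missing data and prevalence estimation. arXiv:2206.05120, 2022.

\bibitem[H\"ossjer et~al.(2024)]{HDZR24}
O. H\"ossjer, D. A. D\'{\i}az-Pach\'on, C. Zhao and J. S. Rao. An information theoretic approach to prevalence estimation and missing data. \emph{IEEE Transactions on Information Theory}, 70, 2024.

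\bibitem[Lee and Weidner(2021)]{LW21}
S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, 2021.

\bibitem[Little and Rubin(2002)]{LR02}
R. J. A. Little and D. B. Rubin. \emph{Statistical Analysis with Missing Data}, second edition. Wiley, 2002.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Sion(1958)]{Sion58}
M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[Tan and Syrgkanis(2026)]{TS26}
J. Tan and V. Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

\bibitem[Tian et~al.(2025)]{TYD25}
P. Tian, F. Yang and P. Ding. Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986, 2025.

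\bibitem[Tsybakov(2009)]{Tsy09}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Tuvaandorj(2024)]{Tuv24}
P. Tuvaandorj. A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764, 2024.

\bibitem[Wu and Yang(2019)]{WY19}
Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883, 2019.

\bibitem[Zeng et~al.(2024)]{ZBHK24}
Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

\bibitem[Zhou et~al.(2023)]{Zhou23}
L. Zhou, D. A. D\'{\i}az-Pach\'on, C. Zhao, J. S. Rao and O. H\"ossjer. Correcting prevalence estimation for biased sampling with testing errors. \emph{Statistics in Medicine}, 42:4713--4737, 2023.

\end{thebibliography}

\end{document}
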